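# Counting Ties: AUC Is Consistent with and More Discriminating than Accuracy Beyond Balanced Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard argument for preferring AUC to accuracy is the theorem of Ling, Huang, and Zhang (2003) that AUC is statistically consistent with accuracy and more discriminating than it. That theorem covers only balanced binary data, with all ranked lists weighted equally. Elsewhere, the claim has rested on experiments. We resolve it by developing the tie-counting argument introduced for Top-K Pairwise Ranking. First, the claim holds for all class sizes and all cut-offs, and we find the exact asymptotics of both degrees. Second, consistency holds for arbitrary independent scores. For every pair of continuous score distributions and fixed class proportions, either AUC determines accuracy or the degree of discriminancy on $n$ examples is at least $n^{1/2-o(1)}$, and this exponent is optimal. Finally, for multiple classes, we prove the claim for a symmetric family of classifiers and show that it is false in general.

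## 1 Introduction

Accuracy and the Area Under the ROC Curve (AUC) are two of the most common measures for classifiers. To compare them, Ling, Huang, and Zhang [2] proposed two criteria on pairs of ranked lists. Two measures are *statistically consistent* if they order more pairs in the same way than in opposite ways. One measure is *more discriminating* if the pairs that only it separates outnumber the pairs that only the other separates. They proved that AUC meets both criteria against accuracy on balanced binary data.

This result leaves two gaps. On one hand, **the proof does not cover imbalanced or multi-class data**, although imbalance is a main reason for using AUC. For these cases, Huang and Ling [3] support the claim by enumeration and simulation, and to our knowledge no proof has appeared. On the other hand, **weighting all lists equally describes classifiers that guess at random**. Trained classifiers produce very different lists. This leads to the following question:

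> Is AUC **(A)** consistent with accuracy and **(B)** more discriminating than it, for imbalanced data, informative classifiers, and multiple classes?

Our starting point is the analysis of Top-K Pairwise Ranking (TKPR) by Wang et al. [1]. That measure adds up the top-$k$ hits over all cut-offs $k\le K$. To compare it with precision@K, they count its level sets by partition numbers. They then observe that the pairs tied under both measures cancel, so that only two sums of squares remain. In Sec.4, we note that AUC is the case $K=n$ with a fixed number of positives, and that the cancellation is valid under any distribution on lists. Hence **(B)** becomes a question about how often AUC ties.

In Sec.5.1 and Sec.5.2, this reduction and known theorems on monotone functions and permutation sums give short answers to **(A)** and **(B)** for all class sizes. The remaining results need new estimates. In Sec.5.3, we stratify the partition numbers by the number of hits and obtain **the exact asymptotics of both degrees**. In Sec.5.4, a bilinear anticoncentration inequality yields **the optimal exponent for arbitrary score distributions**. Sec.6 treats multiple classes.

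Our contributions, summarized in Tab.1, are as follows:

- **Imbalanced data.** The claim of [2, 3] holds for every $n\ge3$, every class ratio, and every cut-off.
- **Exact rates.** We determine both degrees asymptotically whenever both classes grow. The threshold $1/2$ for consistency cannot be improved.
- **Informative classifiers.** Consistency holds at every sample size, and discriminancy holds for large samples with optimal exponents.
- **Multiple classes.** We give positive results for the Hand–Till measure and a counterexample to the unrestricted claim.

**Table 1.** Degrees of consistency and discriminancy of AUC against accuracy. The last four rows assume fixed class proportions and large $n$ for Dis.

| Setting | Con | Dis |
|---|---|---|
| Balanced, uniform lists [2, 3] | $>1/2$ | $>1$ |
| Any class sizes, uniform lists | $>1/2$, exact limit | $>1$ and $\gtrsim n$, exact rate |
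| Overlapping score distributions | $>1/2$ | $\gtrsim n$ |
| Any non-degenerate score distributions | $>1/2$ | $\ge n^{1/2-o(1)}$, optimal |
| Multi-class, symmetric with overlap | $>1/2$ | $\gtrsim n$ |
| Multi-class, unrestricted | can be $0$ | – |

## 2 Related Work

### 2.1 Comparison of Measures

The criteria studied here are due to [2, 3], and Wang et al. [1] apply discriminancy to multi-label measures. Cortes and Mohri [5] compute the mean and variance of AUC at a fixed error rate, which does not decide either criterion. Diaz et al. [6] compute tie probabilities of recall-oriented measures on uniform lists.

### 2.2 Anticoncentration

On uniform lists, AUC is the Mann–Whitney statistic. Stanley [7] proved the Sperner property of the underlying order, and Madiman, Wang, and Woo [8] showed how such properties give entropy comparisons through majorization. Thm.2(b) follows their idea. Local limit theorems for this statistic go back to Takács [9]. Bounds on atoms of general permutation sums are given in [10, 11, 12]. These results assume a uniform permutation.

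For arbitrary scores, AUC is bilinear. Costello [13] bounds the atoms of bilinear forms by $n^{-1+\varepsilon}$ unless the form is close to rank one. Our form has a bilinear part of rank exactly one, so it needs a separate argument, although we also rely on divisor counting.

## 3 Preliminaries

In this section, we fix the notation and recall the two criteria.

### 3.1 Notations and Settings

A test set has $p\ge1$ positives and $q\ge1$ negatives, with $n=p+q$. A *list* is a word with $p$ ones and $q$ zeros, read from the highest score to the lowest. Let $\Psi_{p,q}$ be the set of lists. For a list $a$, let

- $H_k(a)$ be the number of ones in the first $k$ positions;
- $U(a)$ be the number of pairs in which a one precedes a zero.

Then $\mathrm{AUC}=U/(pq)$. If the top $k$ examples are predicted positive, the accuracy is $(q-k+2H_k)/n$. The setting of [2, 3] is $k=p$, and we allow any $1\le k\le n-1$. Precision, recall, the F-measure, and the Matthews coefficient at cut-off $k$ are also increasing affine functions of $H_k$, so our binary results apply to them unchanged.

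**Definition 1 (Monotone measures).** Write $a\preceq b$ if $H_k(a)\le H_k(b)$ for all $k$. Equivalently, $b$ arises from $a$ by exchanges $01\to10$ of adjacent letters. A measure $m:\Psi_{p,q}\to\mathbb R$ is *monotone* if $a\preceq b$ implies $m(a)\le m(b)$. It is *strictly monotone* if the inequality is strict for $a\ne b$.

Accuracy is monotone. AUC, Average Precision (AP), and NDCG over the full list are strictly monotone.

**Assumption 1.** The scores of the $n$ examples are independent and have no atoms.

Sorting the scores gives a random list $L$. When all scores have the same law, $L$ is uniform on $\Psi_{p,q}$. In this case we write $U_{p,q}:=U(L)$, with $U_{p,q}:=0$ if $pq=0$.

A prime on a random variable denotes an independent copy. For a discrete variable $W$, define the *tie probability* and the *largest atom* by
$$\kappa(W):=\mathbb P[W=W']=\sum_w\mathbb P[W=w]^2,\qquad \mu(W):=\max_w\mathbb P[W=w].$$
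We abbreviate $\kappa(m(L))$ to $\kappa(m)$. The symbols $\lesssim,\gtrsim$ hide positive constants that depend only on the quantities declared fixed.

### 3.2 Comparison Criteria

**Definition 2 (Consistency and discriminancy [2]).** Given measures $m_1,m_2$, let $\Delta_i:=m_i(L)-m_i(L')$ and
$$R:=\mathbb P[\Delta_1\Delta_2>0],\quad S:=\mathbb P[\Delta_1\Delta_2<0],$$
$$P:=\mathbb P[\Delta_1\ne0,\ \Delta_2=0],\quad Q:=\mathbb P[\Delta_1=0,\ \Delta_2\ne0].$$
The two degrees are $\mathrm{Con}(m_1,m_2):=R/(R+S)$ and $\mathrm{Dis}(m_1,m_2):=P/Q$, where $P/0=\infty$ for $P>0$. The measures are *statistically consistent* if $\mathrm{Con}>1/2$, and $m_1$ is *more discriminating* if $\mathrm{Dis}>1$.

For uniform lists, these are the counting definitions of [2]. In general, they compare two classifiers of equal quality with independent errors.

Neither property holds pair by pair. Take $k=2$. The list $01000001$ has $(H_2,U)=(1,5)$. The list $00110000$ has $(0,8)$, so the two measures disagree. The list $00100010$ has $(0,5)$, so only accuracy separates it from the first.

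## 4 The Tie-Counting Argument

In this section, we transfer the two ingredients of [1] to AUC.

### 4.1 AUC as a Sum over Cut-offs

Following [1], let $pn_K(a,b)$ be the number of ways to write $a$ as a sum of $b$ distinct integers from $\{1,\dots,K\}$.

**Proposition 1.** We have $U=\sum_{k\le n}H_k-\binom{p+1}2$, and exactly $pn_n\big(u+\binom{p+1}2,p\big)$ lists have $U=u$. On uniform lists, conditionally on $H_k=h$,
$$U\overset{d}{=}h(q-k+h)+U_{h,\,k-h}+U_{p-h,\,q-k+h},\tag{1}$$
where the last two terms are independent.

*Proof.* A one at position $i$ contributes $n+1-i$ to $\sum_kH_k$. If it is the $j$-th one from the bottom, it precedes $n+1-i-j$ zeros. This gives the first two claims. Given $H_k=h$, the top $k$ positions and the remaining positions form independent uniform lists. The three terms in (1) count the pairs across the two blocks and inside each block. ∎

The sum $\sum_{k\le n}H_k$ is the unnormalized TKPR with $K=n$.

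### 4.2 From Discriminancy to Tie Probabilities

**Proposition 2.** Under any distribution on lists, $P-Q=\kappa(m_2)-\kappa(m_1)$. If this difference is positive, then
$$\mathrm{Dis}(m_1,m_2)\ge\kappa(m_2)/\kappa(m_1)>1.$$

*Proof.* Let $z:=\mathbb P[\Delta_1=\Delta_2=0]$. Then $P=\kappa(m_2)-z$ and $Q=\kappa(m_1)-z$. ∎

For example, take uniform lists with $(p,q,k)=(2,6,2)$. The squared sizes of the level sets of $H_2$, $U$, and $(H_2,U)$ sum to $370$, $72$, and $52$. Hence $\mathrm{Dis}=318/20=15.9$.

**Remark 1.** Prop.2 is the cancellation of [1, App.B.2] in probabilistic form. We do not use the closed form for $pn_K$ derived there, which does not hold in general: it gives $pn_3(2,1)=0$ instead of $1$.

## 5 Analysis of Binary Classification

### 5.1 Consistency Analysis

The first theorem answers **(A)** for every sample size. Each example may have its own score distribution. The proof is in Appendix B.

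**Theorem 1.** Under Asm.1, let $m_1$ be strictly monotone, and let $m_2$ be monotone and not almost surely constant. Then $\mathrm{Con}(m_1,m_2)>1/2$. In particular, on uniform lists, $\mathrm{Con}(U,H_k)>1/2$ for all $p,q,k$.

**Remark 2.** The weak inequality $R\ge S$ is an instance of the classical fact that positive dependence makes Kendall's tau non-negative [14, 15]. Def.2 requires the strict inequality.

### 5.2 Discriminancy on Uniform Lists

The next theorem answers **(B)** in the setting of [2, 3] and places AUC among the other ranking measures. The proof is in Appendix C.

**Theorem 2.** Consider uniform lists.

(a) For all $n\ge3$ and all $p,k$, we have $\kappa(U)<\kappa(H_k)$ and $\kappa(U)\lesssim\kappa(H_k)/n$.

(b) Every strictly monotone $m$ satisfies $\kappa(m)\le\kappa(U)$, with equality only if $m$ is an increasing function of $U$.

Consequently, for $n\ge3$, every strictly monotone $m$, including AUC, satisfies $\mathrm{Dis}(m,H_k)>1$ and $\mathrm{Dis}(m,H_k)\gtrsim n$.

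For $n=2$, AUC and accuracy coincide, so no case is left open.

**Corollary 1.** On uniform lists with $p,q\ge2$, AP and NDCG with the logarithmic discount are statistically consistent with AUC and more discriminating than it.

Indeed, two lists that start with $1001$ and $0110$ and agree afterwards have the same AUC but different AP and NDCG. So the inequality in Thm.2(b) is strict, and Prop.2 and Thm.1 apply.

### 5.3 Exact Rates on Uniform Lists

We next determine the size of both degrees. The proof is in Appendix D.

**Theorem 3.** On uniform lists, as $\min\{p,q\}\to\infty$ and uniformly in $k$,
$$\mathrm{Con}(U,H_k)=\frac12+\frac1\pi\arcsin\frac{\sqrt{3k(n-k)}}{n}+o(1),$$
$$\mathrm{Dis}(U,H_k)=(1+o(1))\sqrt{\frac{\pi pqn}{3}}\cdot\frac{\kappa(H_k)}{1-\kappa(H_k)}.$$
In particular, for $k=p\le q$ and $p\to\infty$,
$$\mathrm{Dis}(U,H_p)\sim\begin{cases}n^2/\sqrt{12pq},&p/\sqrt n\to\infty,\\[2pt] \sqrt{\pi/12}\;n^2p^{-3/2},&p/\sqrt n\to0.\end{cases}$$

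**Proof Sketch.** We stratify by $H_k$ through (1). If $H_k$ has a large variance, few ties of AUC are also ties of accuracy. If its variance is bounded, AUC has the same local Gaussian law on all relevant strata.

For $k=p$, this gives the following observations:

- On balanced data, $\mathrm{Con}\to5/6$ and $\mathrm{Dis}\sim n/\sqrt3$.
- With one quarter positives, $\mathrm{Con}\to\frac12+\frac1\pi\arcsin\frac34\approx0.77$ and $\mathrm{Dis}\sim2n/3$.
- If $p\to\infty$ and $p/n\to0$, then $\mathrm{Con}\to1/2$. Thus Thm.1 is tight: under severe imbalance, the two measures agree barely more often than chance.

### 5.4 Discriminancy for Arbitrary Score Distributions

Now let the positive and negative scores have fixed atomless laws $F_+$ and $F_-$. Take independent $X_1,X_2\sim F_+$ and $Y_1,Y_2\sim F_-$. We call the pair *degenerate* if
$$\mathbb P[X_1>Y_1>X_2]=0\quad\text{or}\quad\mathbb P[Y_1>X_1>Y_2]=0.$$
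In the first case, the positives almost surely form a single run of the list. In the second case, the negatives do. Either way, AUC determines the list, so $Q=0$ and accuracy never breaks a tie of AUC. The next theorem covers all other pairs, and its proof is in Appendix E.

**Theorem 4.** Fix $F_+,F_-$ and $\delta,\varepsilon>0$. For all sufficiently large $n$, all $p,q\ge\delta n$, and all $k$:

(a) If $F_+$ and $F_-$ are not mutually singular, then $\mathrm{Dis}(m,H_k)\gtrsim n$ for every strictly monotone $m$.

(b) If the pair is non-degenerate, then $\mathrm{Dis}(U,H_k)\ge n^{1/2-\varepsilon}$.

Neither the exponent $1$ in (a) nor the exponent $1/2$ in (b) can be increased.

**Proof Sketch.** For (a), the examples drawn from the common part of the two laws form a uniform sublist, to which Thm.2(b) applies. For (b), no common part need exist. We instead give many examples two candidate scores, which makes AUC a bilinear function of fair bits. Its atoms are controlled by counting divisors.

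## 6 Analysis of Multi-Class Classification

Let there be $C\ge3$ classes of sizes $n_1,\dots,n_C\ge1$, with total size $n$. Each example $e$, of class $y_e$, independently receives a vector $s^e$ in the probability simplex. Let $T$ be the number of examples whose largest coordinate is $y_e$, so that the accuracy is $T/n$. The multi-class AUC of Hand and Till [4] is
$$M:=\frac1{C(C-1)}\sum_{i\ne j}A(i|j),\qquad A(i|j):=\frac1{n_in_j}\sum_{y_e=i,\ y_f=j}\mathbf 1\big[s^e_i>s^f_i\big].$$
Def.2 and Prop.2 apply to two independent draws of all the vectors.

**Definition 3 (Symmetric classifier).** Let $\nu$ be a permutation-invariant law on the simplex whose largest coordinate is almost surely unique. Let $\nu_j$ be $\nu$ conditioned on this coordinate being $j$. Let $\Gamma$ be any row-stochastic confusion matrix with $0<\Gamma_{yy}<1$ for all $y$. The classifier is *symmetric* if the vectors of class $y$ have law $\sum_j\Gamma_{yj}\nu_j$.

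The analogue of a uniform list is the case where every vector is uniform on the simplex. This is symmetric with $\Gamma_{yj}=1/C$. The proof of the next theorem is in Appendix F.

**Theorem 5.**

(a) Every symmetric classifier has $\mathrm{Con}(M,T)>1/2$, for all class sizes.

(b) If every vector is uniform on the simplex and $n\ge30$, then $\mathrm{Dis}(M,T)\ge(n+3)/(6\sqrt n)>1$, for all class sizes.

(c) Fix $\delta>0$ and a score law for each class. Suppose that the laws of classes 1 and 2 have densities bounded below by a positive constant on a common non-empty open subset of the simplex. If $n_1,n_2\ge\delta n$ and $n$ is sufficiently large, then $\mathrm{Dis}(M,T)\gtrsim n$.

In contrast to Thm.1, some assumption is necessary in (a).

**Proposition 3.** For $C=3$, there are score laws with $\mathrm{Con}(M,T)=0$ for all class sizes.

*Proof.* Class 1 receives $(0.40,0.30,0.30)$ or $(0.45,0.55,0)$ with equal probability. Class 2 receives $(0.42,0.58,0)$, and class 3 receives $(0,0,1)$. Let $W$ count the class-1 examples that receive the second vector. Then $T=n-W$ and $A(1|2)=W/n_1$, while the other five terms of $M$ equal one. Thus $M$ is a strictly decreasing function of $T$. ∎

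All the comparisons used here are strict, so the example survives small continuous perturbations.

## 7 Conclusion, Limitation, and Future Work

By counting ties, we have extended the theorem of Ling, Huang, and Zhang to all class sizes and cut-offs, with exact rates. For binary classifiers, consistency holds for arbitrary independent scores, and discriminancy holds with optimal exponents. For multiple classes, the claim holds under symmetry and overlap but fails in general.

Our analysis draws both lists independently from the same model. It does not address classifiers whose population AUC and accuracy are ordered differently. Moreover, Thm.4 and Thm.5(c) are large-sample statements, and Thm.5(b) does not cover $n<30$. We do not know whether $\kappa(U)\le\kappa(H_k)$ holds for all $F_+,F_-$ at every sample size.

## Appendix A Cited Results and Basic Lemmas

Besides textbook estimates (Chernoff, Efron–Stein, and the bound $O_\varepsilon(N^\varepsilon)$ on the number of divisors of $N$), we use the following results.

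- **(F1)** [14] Bounded, coordinatewise non-decreasing functions of independent real variables have non-negative covariance.
- **(F2)** [7] The poset $(\Psi_{p,q},\preceq)$ is the lattice of partitions in a $p\times q$ box, graded by $U$. Its rank sizes are symmetric and unimodal. A union of $j$ antichains is no larger than the union of the $j$ largest ranks.
- **(F3)** [10] Let $n\ge3$, let $x_1,\dots,x_n$ be distinct reals, and let $y_1,\dots,y_n$ be reals that are not all equal. For a uniform permutation $\pi$, $\mu(\sum_ix_iy_{\pi(i)})$ is at most $1/n$ for odd $n$ and at most $1/(n-1)$ for even $n$.
- **(F4)** [16] For i.i.d. integer variables with $\mu(W_1)\le1/2$, we have $\mu(W_1+\dots+W_t)\lesssim\mu(W_1)/\sqrt t$.
- **(F5)** [17] Let $Z$ be the sum of reals $x_i$ over a uniform $p$-subset of $\{1,\dots,n\}$. If $p,q\to\infty$ and $\max_i|x_i-\bar x|=o(\sqrt{\operatorname{Var}Z})$, then the standardized $Z$ converges in law to $N(0,1)$.
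- **(F6)** [18] A hypergeometric variable is distributed as a sum of independent Bernoulli variables.

On uniform lists, the standard formulas for sampling without replacement give $\mathbb EU=pq/2$, $\mathbb EH_k=kp/n$, and
$$\sigma^2:=\operatorname{Var}U=\frac{pq(n+1)}{12},\quad \tau^2:=\operatorname{Var}H_k=\frac{k(n-k)pq}{n^2(n-1)},\quad \rho:=\operatorname{Corr}(U,H_k)=\sqrt{\frac{3k(n-k)}{n^2-1}}.$$

**Lemma 1.** Let $W$ be discrete.

(i) We have $\kappa(W)\le\mu(W)$. For any conditioning $\mathcal F$, we have $\kappa(W)\le\mathbb E\,\kappa(W\mid\mathcal F)$ and $\mu(W)\le\mathbb E\,\mu(W\mid\mathcal F)$.

(ii) If $W$ is integer-valued with variance $v^2$, then $\kappa(W)\gtrsim1/(1+v)$.

(iii) If $W$ is a sum of independent Bernoulli variables with variances $v_i^2$, and $v^2=\sum_iv_i^2$, then
$$\kappa(W)=\frac1{2\pi}\int_{-\pi}^{\pi}\prod_i\big(1-2v_i^2(1-\cos\theta)\big)\,d\theta.\tag{2}$$
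Moreover, $1-\kappa(W)\ge(1-e^{-2v^2})/2$. We have $\kappa(W)\sim1/(2\sqrt\pi v)$ as $v\to\infty$, and $1-\kappa(W)\sim2v^2$ as $v\to0$.

(iv) If $W$ is integer-valued and unimodal, every residue class modulo $d$ has probability at most $1/d+2\mu(W)$.

*Proof.* (i) The first claim is immediate, and the others follow from Jensen's inequality.

(ii) By Chebyshev's inequality, at most $4v+1$ integers carry mass at least $3/4$. Apply Cauchy–Schwarz.

(iii) Eq.(2) is Parseval's identity. The integrand lies between $0$ and $e^{-2v^2(1-\cos\theta)}$, which is at most $e^{-2v^2}$ for $|\theta|\ge\pi/2$. This gives the inequality. As $v\to\infty$, put $\theta=x/v$. The integrand tends to $e^{-x^2}$, and the same upper bound gives dominated convergence. As $v\to0$, the integrand is $1-2v^2(1-\cos\theta)+O(v^4)$.

(iv) On each side of the mode, discard the nearest member of the class. Every other member has probability at most the average over the $d$ consecutive integers that start from it and run towards the mode. These blocks are disjoint. ∎

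**Lemma 2.** For $1\le p\le q$, we have $\mu(U_{p,q})\lesssim1/(q\sqrt p)$. Hence $\mu(U_{p,q})\lesssim1/\sigma$ for all $p,q\ge1$.

*Proof.* For $p=1$, the variable is uniform on $q+1$ values. Let $p\ge2$, and draw all scores uniformly from $[0,1]$. The negative scores cut this interval into gaps of lengths $g_0,\dots,g_q$. Given them, $U=N_1+\dots+N_p$, where the $N_i$ are i.i.d. with $\mathbb P[N_i=j]=g_j$.

By Cauchy–Schwarz, the conditional atoms of $N_1+N_2$ are at most $\gamma:=\sum_jg_j^2$. Each gap satisfies $\mathbb P[g_j>x]=(1-x)^q$. Thus $\mathbb E\gamma=2/(q+2)$ and
$$\mathbb P[\gamma>1/2]\le\mathbb P[\max_jg_j>1/2]\le(q+1)2^{-q}.$$
When $\gamma\le1/2$, apply (F4) to $\lfloor p/2\rfloor$ disjoint pairs of the $N_i$. Lem.1(i) then gives
$$\mu(U)\lesssim\frac{\mathbb E\gamma}{\sqrt p}+(q+1)2^{-q}\lesssim\frac1{q\sqrt p}.$$
The last claim follows because $U_{q,p}$ and $U_{p,q}$ have the same law. ∎

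Now let $\min\{p,q\}\to\infty$, and let $\varphi$ be the density of $N(pq/2,\sigma^2)$. We call a sequence of integer variables $W$ *regular* if
$$\mu(W)\lesssim1/\sigma\quad\text{and}\quad\sum_{u\in\mathbb Z}\big|\mathbb P[W=u]-\varphi(u)\big|\to0.$$

**Lemma 3.** (i) Suppose $\tilde p\sim p$, $\tilde q\sim q$, and $\tilde p\tilde q-pq=o(\sigma)$. Let $Z$ be an independent integer variable with $\|Z\|_\infty=o(\sigma)$. Then $U_{\tilde p,\tilde q}+Z$ is regular. In particular, $U_{p,q}$ is regular.

(ii) If $W_1,W_2$ are independent and regular, then $\mathbb P[W_1=W_2]\sim1/(2\sqrt\pi\sigma)$ and $\mathbb P[W_1>W_2]\to1/2$.

*Proof.* (i) Add an independent uniform variable on $[-\frac12,\frac12]$ to $U_{p,q}$, subtract $pq/2$, and divide by $\sigma$. Since $n=o(\sigma)$, (F5) shows that the result converges in law to $N(0,1)$. By (F2), its density is monotone on each side of zero. At any $x\ne0$, the density therefore lies between its averages over short intervals on the two sides of $x$. So it converges pointwise to the normal density, and hence in $L^1$ by Scheffé's lemma. With Lem.2, this proves that $U_{p,q}$ is regular.

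Apply this to $(\tilde p,\tilde q)$. Shifting $\varphi$ by $o(\sigma)$ and rescaling it by $1+o(1)$ changes it by $o(1)$ in $\ell^1$. Averaging over $Z$ preserves both conditions.

(ii) Let $w_1,w_2$ be the mass functions. Then
$$\Big|\sum_uw_1w_2-\sum_u\varphi^2\Big|\le\|w_1\|_\infty\|w_2-\varphi\|_1+\|\varphi\|_\infty\|w_1-\varphi\|_1=o(1/\sigma),$$
and $\sum_u\varphi(u)^2\sim1/(2\sqrt\pi\sigma)$. The second claim holds because $\|w_1-w_2\|_1\to0$ and ties have vanishing probability. ∎

## Appendix B Consistency (Proof of Thm.1)

Raising a positive score or lowering a negative score can only move the list up in $\preceq$. By (F1), any two monotone measures therefore have non-negative covariance under $L$.

Define $\psi_i(a):=\mathbb E\operatorname{sgn}(m_i(a)-m_i(L'))$. Each $\psi_i$ is monotone, and $\mathbb E\psi_i(L)=0$ by symmetry. For fixed $a$, both signs are non-increasing in $L'$. Conditioning on $L$ thus gives
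$$R-S=\mathbb E[\operatorname{sgn}\Delta_1\operatorname{sgn}\Delta_2]\ge\mathbb E[\psi_1(L)\psi_2(L)].$$

Let $\Psi_0$ be the set of lists with positive probability. If $a\in\Psi_0$ and $m_i(a)<m_i(b)$, then $\psi_i(b)-\psi_i(a)\ge\mathbb P[L'=a]>0$. Hence $\psi_2(L)$ is not constant, and $\psi_1$ is strictly monotone on $\Psi_0$.

Since $\Psi_0$ is finite, $\psi:=\psi_1-\epsilon\psi_2$ is monotone on $\Psi_0$ for some $\epsilon>0$. Extend its restriction to a monotone measure on all lists by $a\mapsto\max\{\psi(b):b\in\Psi_0,\ b\preceq a\}$, using $\min_{\Psi_0}\psi$ when this set is empty. Its covariance with $\psi_2$ is non-negative. Therefore
$$R-S\ge\mathbb E[\psi_1\psi_2]\ge\epsilon\,\mathbb E[\psi_2^2]>0.$$
Finally, on uniform lists, $H_k$ is non-constant for $1\le k\le n-1$. ∎

## Appendix C Discriminancy on Uniform Lists (Proof of Thm.2)

**Part (a).** By exchanging the classes, assume $p\le q$. Since $H_k$ takes at most $p+1$ values, Cauchy–Schwarz gives $\kappa(H_k)\ge1/(\lfloor n/2\rfloor+1)$. By Prop.1, (F3) applies to $U$ with $x_i=n+1-i$ and a binary vector $y$.

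- For $n\ge5$, $\kappa(U)\le1/(n-1)<1/(\lfloor n/2\rfloor+1)$.
- For $n=3$, $\kappa(U)=1/3<1/2$.
- For $n=4$, the level sets of $U$ have sizes $(1,1,1,1)$ or $(1,1,2,1,1)$. So $\kappa(U)\in\{1/4,2/9\}$, which is less than $1/3$.

Moreover, $\tau^2\le p/4$, so Lem.1(ii) gives $\kappa(H_k)\gtrsim1/\sqrt p$. Lem.2 and $q\ge n/2$ give $\kappa(U)\lesssim1/(n\sqrt p)$. This proves (a).

**Part (b).** The level sets of $m$ are antichains. By (F2), the vector of their sizes is majorized by the vector of rank sizes, padded with zeros. The sum of squares is strictly Schur-convex. Hence $\kappa(m)\le\kappa(U)$, and equality forces $m$ to take exactly $pq+1$ values.

Every list $a$ lies on a maximal chain of $pq+1$ lists. In the case of equality, $m$ runs through all its values in increasing order along this chain. Thus $m(a)$ is the $(U(a)+1)$-th smallest value.

The final statement follows from Prop.2. ∎

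## Appendix D Exact Rates (Proof of Thm.3)

Exchanging the classes maps $(U,H_k)$ to $(pq-U,\,k-H_k)$. Reversing the list maps it to $(pq-U,\,p-H_{n-k})$. So we may assume $p\le q$ and $k\le n/2$. Write $H:=H_k$ and $\lambda:=kp/n$, so that $\lambda/4\le\tau^2\le\lambda$.

By Thm.2(a), $P=\kappa(H)-O(\kappa(U))\sim\kappa(H)$. Since $2\sqrt\pi\sigma\sim\sqrt{\pi pqn/3}$, it remains to prove
$$Q\sim\frac{1-\kappa(H)}{2\sqrt\pi\sigma},\qquad \mathrm{Con}=\frac12+\frac{\arcsin\rho}{\pi}+o(1).\tag{3}$$
It suffices to consider sequences along which $\rho$ converges and $\lambda$ either tends to infinity or stays bounded.

**Case (1): $\lambda\to\infty$.** Here $n/\sigma\to0$, $1/\tau\to0$, and $\lim\rho^2\le3/4$. Thus (F5) applies to every non-trivial fixed linear combination of $U/\sigma$ and $H/\tau$. The standardized pair converges to a normal pair with correlation $\lim\rho$, and so does the pair of standardized differences. Two centered jointly normal variables with correlation $r$ have the same sign with probability $\frac12+\frac1\pi\arcsin r$. This proves the second part of (3).

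Call $h$ *typical* if $|h-\lambda|\le p/4$. By Chebyshev's inequality, $H$ is atypical with probability at most $16\lambda/p^2\le8/p$. For typical $h$, we have $p-h\ge p/4$ and $q-k+h\ge q/4$. So (1) and Lem.2 give $\mu(U\mid H=h)\lesssim1/\sigma$. Therefore
$$\mathbb P[U=U',\,H=H']\lesssim\frac{\kappa(H)}\sigma+\frac{\mu(U)}p=o(1/\sigma),$$
where $\kappa(H)\to0$ by (F6) and Lem.1(iii). By Lem.3, $\kappa(U)\sim1/(2\sqrt\pi\sigma)$. This proves the first part of (3).

**Case (2): $\lambda\le\Lambda$ for a fixed $\Lambda$.** Here $k\le\Lambda n/p=o(n)$, so $\rho\to0$. By (F6) and Lem.1(iii), $1-\kappa(H)\gtrsim\lambda$.

Fix a feasible $h$. The first two terms of (1) have a sum in $[0,hq]$, and $(p-h)(q-k+h)=pq+O(n)$. Since $n=o(\sigma)$, Lem.3(i) shows that $U$ conditioned on $H=h$ is regular.

Fix an integer $t$, and let $G:=\{H\ne H',\ \max(H,H')\le t\}$. By Markov's inequality and independence,
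$$\mathbb P[\max(H,H')>t]\le\frac{2\lambda}t,\qquad \mathbb P[\max(H,H')>t,\ U=U']\le\frac{2\lambda}t\,\mu(U).$$
Hence $\mathbb P[G]=(1-\kappa(H))(1-O(1/t))$. Applying Lem.3(ii) to the finitely many pairs of strata in $G$ gives
$$Q=\frac{(1+o(1))\,\mathbb P[G]}{2\sqrt\pi\sigma}+O\Big(\frac{\lambda}{t\sigma}\Big),\qquad R,\,S=\Big(\frac12+o(1)\Big)\mathbb P[G]+O\Big(\frac\lambda t\Big).$$
Let $n\to\infty$ and then $t\to\infty$. This proves (3).

Finally, for $k=p$ we have $\tau=pq/(n\sqrt{n-1})$. The two explicit rates follow from the two limits in Lem.1(iii). ∎

## Appendix E Arbitrary Score Distributions (Proof of Thm.4)

Changing one score changes $H_k$ by at most one. The Efron–Stein inequality gives $\operatorname{Var}H_k\le n/2$, so $\kappa(H_k)\gtrsim n^{-1/2}$ by Lem.1(ii). By Prop.2, it suffices to prove $\kappa(m)\lesssim n^{-3/2}$ in (a), and $\mu(U)\lesssim n^{-1+\varepsilon}$ for every fixed $\varepsilon>0$ in (b).

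### E.1 Overlapping Distributions

Write $F_\pm=\omega G+(1-\omega)G_\pm$ with $\omega>0$ and an atomless probability law $G$. Call an example *active* if its score is drawn from $G$. Condition on which examples are active, on the inactive scores, and on the unordered set of active scores.

Suppose that $r$ positives and $s$ negatives are active. Their classes, read in order of score, form a uniform word in $\Psi_{r,s}$. An exchange $01\to10$ in this word swaps the scores of a negative and a lower-ranked positive, which moves the full list strictly up. So $m$ is a strictly monotone function of the word.

By Thm.2(b), the conditional tie probability is at most $\kappa(U_{r,s})$. Outside an event of exponentially small probability, $r,s\ge\omega\delta n/2$. Lem.1(i) and Lem.2 now give $\kappa(m)\lesssim n^{-3/2}$. ∎

### E.2 A Bilinear Anticoncentration Inequality

**Lemma 4.** Fix $\delta,\varepsilon>0$. Let $\delta n\le r,s\le n$, let $a_i,b_j\in\{0,\dots,n\}$, and let $\xi_i,\eta_j$ be independent fair bits. Then
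$$V:=\sum_{i\le r}a_i\xi_i+\sum_{j\le s}b_j\eta_j+\Big(\sum_{i\le r}\xi_i\Big)\Big(\sum_{j\le s}\eta_j\Big)$$
satisfies $\mu(V)\lesssim n^{-1+\varepsilon}$.

*Proof.* We may assume that $n$ is large.

**Case (1): at least $r/2$ of the $a_i$ are equal, and at least $s/2$ of the $b_j$ are equal.** Condition on the bits outside these two groups, and let $A,B$ be the sums of the bits inside them. Then
$$V=v+(A+x)(B+y)$$
for fixed integers $v$ and $0\le x,y\le2n$. Outside an event of exponentially small probability, $A,B\ge1$. The product is then a positive integer at most $9n^2$. By the divisor bound, each such integer arises from $O(n^\varepsilon)$ pairs $(A,B)$. Each pair has probability $O(1/n)$.

**Case (2): otherwise.** By symmetry, assume that every value occurs fewer than $r/2$ times among the $a_i$. Sort them, and put $t:=\lfloor r/2\rfloor$. Then
$$e_i:=a_{i+t}-a_i\in\{1,\dots,n\}\qquad(i\le t).$$
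Condition on $\eta$, and let $B:=\sum_j\eta_j$. Up to a constant, $V=\sum_i(a_i+B)\xi_i$. Put $u_i:=a_i+B$ and $v_i:=a_{i+t}+B$. Fourier inversion and the AM–GM inequality give
$$\mu(V\mid\eta)\le\int_0^1\prod_{i\le t}|\cos(\pi\theta u_i)\cos(\pi\theta v_i)|\,d\theta\le\frac1t\sum_{i\le t}\int_0^1|\cos(\pi\theta u_i)\cos(\pi\theta v_i)|^t\,d\theta.$$
Let $Z,Z'$ be independent centered binomial variables with $2\lfloor t/2\rfloor$ fair trials. Lowering the exponent to $2\lfloor t/2\rfloor$ bounds the $i$-th integral by $\mathbb P[u_iZ+v_iZ'=0]$.

Suppose $B\ge s/4$, which fails with exponentially small probability. Then $v_i\gtrsim n$. The equation $u_iZ+v_iZ'=0$ forces $Z$ to be a multiple of $v_i/\gcd(u_i,v_i)$, and $Z$ then determines $Z'$. Since $\mu(Z)\lesssim n^{-1/2}$, Lem.1(iv) gives
$$\mathbb P[u_iZ+v_iZ'=0]\lesssim\frac1{\sqrt n}\Big(\frac{\gcd(u_i,v_i)}n+\frac1{\sqrt n}\Big).\tag{4}$$
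The greatest common divisor divides both $e_i$ and $a_i+B$. Applying Lem.1(iv) to $B$,
$$\mathbb E\gcd(u_i,v_i)\le\sum_{d\mid e_i}d\;\mathbb P[d\text{ divides }a_i+B]\lesssim\sum_{d\mid e_i}\Big(1+\frac d{\sqrt n}\Big)\lesssim n^{1/2+\varepsilon}.$$
Averaging (4) over $\eta$ and $i$ completes the proof. ∎

### E.3 Non-degenerate Distributions

By non-degeneracy, with positive probability three positive and three negative scores contain both $101$ and $010$ as subsequences. Such a word has at least four runs, so it contains $1010$ or $0101$. Exchanging the classes preserves $\mu(U)$, so assume that $1010$ has positive probability. Choosing rational separators gives disjoint intervals $I_1>I_2>I_3>I_4$ with
$$\beta:=\min\{F_+(I_1),F_-(I_2),F_+(I_3),F_-(I_4)\}>0.$$

We may therefore generate the scores as follows. Each example is active with probability $\beta$, and inactive examples use the residual laws.

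- An active positive draws two candidates, from $F_+$ conditioned on $I_1$ and on $I_3$. It uses the lower one if its fair bit $\xi_i$ equals 1.
- An active negative draws two candidates, from $F_-$ conditioned on $I_2$ and on $I_4$. It uses the higher one if its fair bit $\eta_j$ equals 1.

Condition on everything except the bits. An active positive $i$ and an active negative $j$ are misordered exactly when $\xi_i\eta_j=1$. Let $a_i$ count the inactive negatives between the two candidates of $i$. Let $b_j$ count the inactive positives between the two candidates of $j$. Then $pq-U$ equals a constant plus the variable $V$ of Lem.4.

Outside an event of exponentially small probability, each class has at least $\beta\delta n/2$ active examples. Lem.4 and Lem.1(i) give $\mu(U)\lesssim n^{-1+\varepsilon}$. ∎

### E.4 Optimality of the Exponents

For (a), take $F_+=F_-$ and $k=p=q$. Thm.3 gives $\mathrm{Dis}\sim n/\sqrt3$.

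For (b), take $k=p=q$ and
$$F_+=\tfrac34\,\mathrm{Unif}[3,4]+\tfrac14\,\mathrm{Unif}[1,2],\qquad F_-=\tfrac12\,\mathrm{Unif}[2,3]+\tfrac12\,\mathrm{Unif}[0,1].$$
Let $A\sim\mathrm{Bin}(p,1/4)$ count the positives in $[1,2]$, and let $B\sim\mathrm{Bin}(p,1/2)$ count the negatives in $[2,3]$. Then $U=p^2-AB$ and $H_p=p-\min\{A,B\}$. Since $A>B$ has exponentially small probability, $P\le\kappa(H_p)\lesssim p^{-1/2}$.

Let $p$ be large, and take distinct integers $x,y$ within $\sqrt p$ of $p/4$. The outcomes $(A,B)=(x,2y)$ and $(A,B)=(y,2x)$ have equal AUC and different accuracy. By the local limit theorem for binomials, each has probability $\gtrsim1/p$. There are $\gtrsim p$ choices of $(x,y)$, so $Q\gtrsim1/p$. Hence $\mathrm{Dis}\lesssim\sqrt n$. ∎

## Appendix F Multiple Classes (Proof of Thm.5)

We repeatedly use the following fact. For an example of class $y$, $M$ is non-decreasing in its $y$-th coordinate and non-increasing in each other coordinate.

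**Part (a).** For each example $e$, draw a candidate $s^{e,0}$ from its score law conditioned on a wrong prediction. Obtain $s^{e,1}$ by swapping the largest coordinate with coordinate $y_e$. By permutation invariance, $s^{e,1}$ has law $\nu_{y_e}$.

Draw independent bits $\beta_e$ with $\mathbb P[\beta_e=1]=\Gamma_{y_ey_e}$, and use the vector $s^{e,\beta_e}$. This generates the symmetric classifier. We have $T=\sum_e\beta_e$, and for fixed candidates $M=M(\beta)$ is non-decreasing in $\beta$.

Generate the second draw in the same way, and condition on all candidates. Both
$$f:=\operatorname{sgn}(M(\beta)-M'(\beta'))\quad\text{and}\quad g:=\operatorname{sgn}(T-T')$$
are non-decreasing in $(\beta,-\beta')$, and $g$ has conditional mean zero. By (F1), the conditional mean of $fg$ is non-negative.

This mean is positive whenever $f$ depends on some bit $b$. Indeed, $g$ depends on every bit, so $\mathbb E[f\mid b]$ and $\mathbb E[g\mid b]$ are strictly monotone in the same direction. Applying (F1) to the other bits gives
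$$\operatorname{Cov}(f,g)\ge\operatorname{Cov}\big(\mathbb E[f\mid b],\mathbb E[g\mid b]\big)>0.$$

It remains to show that $f$ is non-constant with positive probability. Let $s,s'\sim\nu$ be independent, and write $s_{[1]}\ge\dots\ge s_{[C]}$ for the sorted coordinates. Under $\nu_j$, each coordinate other than $j$ has the law $\zeta$ of $s_{[l]}$ with $l$ uniform in $\{2,\dots,C\}$. Therefore
$$\mathbb EM(\mathbf 1)=\frac1{C-1}\sum_{l=2}^C\mathbb P\big[s_{[1]}>s'_{[l]}\big]>\frac12.$$
Here each term is at least $\mathbb P[s_{[1]}\ge s'_{[1]}]\ge1/2$, and the last equals one because $s_{[1]}>1/C>s'_{[C]}$.

When all predictions are wrong, the left side of each comparison in $M$ has law $\zeta$. The right side is independent of it and stochastically dominates $\zeta$. So $\mathbb EM(\mathbf 0)\le1/2$, and $M(\mathbf 1)>M(\mathbf 0)$ with positive probability.

Since $M$ takes finitely many values, the event $M(\mathbf 1)>M(\mathbf 0)=M'(\mathbf 0)$ also has positive probability. On this event, $f$ is non-constant. Hence $R-S=\mathbb E[fg]>0$.

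**Part (b).** Take an example from a smallest class $y$, and let $q:=n-n_y\ge2n/3$. Write its $y$-th coordinate as $t$ and its other coordinates as $(1-t)z$. Under the uniform law, $t$ and $z$ are independent.

Condition on $z$ and on all other examples. Then $M$ is non-decreasing in $t$. It strictly increases whenever $t$ passes the $y$-th coordinate of one of the $q$ examples from other classes. So two independent values $t,t'$ give a tie only if none of these $q$ coordinates lies between them. The $q+2$ numbers are i.i.d. and atomless. Lem.1(i) thus gives
$$\kappa(M)\le\frac2{q+2}\le\frac3{n+3}.$$
Since every Bernoulli variance is at most $1/4$, (2) gives $\kappa(T)\ge\binom{2n}n4^{-n}\ge1/(2\sqrt n)$. The ratio $(n+3)/(6\sqrt n)$ exceeds one for $n\ge30$, and Prop.2 applies.

**Part (c).** Use $t=s_1$ and the *tag* $z=(s_3,\dots,s_C)$ as coordinates on the simplex. For some $\omega>0$, the laws of classes 1 and 2 both dominate $\omega$ times the uniform law on a box $\{t\in I,\ z\in J\}$. Call the examples drawn from this component active.

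Condition on which examples are active, on all other vectors, and on the unordered set of active $t$-values. For each of the two classes, also condition on the sequence of its active tags in decreasing order of $t$. The active $t$-values are i.i.d. and independent of the tags. So the word of classes in decreasing order of $t$ is still uniform, where we write 1 for class 1 and 0 for class 2. This word determines $M$.

An exchange $01\to10$ swaps the $t$-values of two examples and preserves their tags. The class-1 example gains in $s_1$ and loses in $s_2$, while the class-2 example does the opposite. No term of $M$ decreases, and one term of $A(1|2)$ increases. Thus $M$ is a strictly monotone function of the word.

As in Appendix E.1, this gives $\kappa(M)\lesssim n^{-3/2}$. Since $\kappa(T)\ge1/(2\sqrt n)$ by (2), Prop.2 completes the proof. ∎
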